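# A Causal Spectral Factorization Method for Smooth Motion Control and Its Quadratic Loss of Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies how smooth a reachable path must be if a robot arm is to follow it exactly, without look-ahead, and with bounded joint derivatives up to order $m$, even at singular configurations. We treat planar revolute arms without joint limits in which no link is exactly as long as all the others together. With three links, bounds on $\lfloor (m+1)^2/2\rfloor$ derivatives of the path are necessary and sufficient. With more links this number suffices, and at least $m(m+1)/2+1$ are necessary. With two links no number suffices once $m\ge2$. Corresponding results hold locally for any manipulator at a definite fold singularity. The method is an explicit formula that writes a nonnegative function as a sum of two squares using only its past values. The lower bound shows that Bony's two-squares theorem, which needs only $2m$ derivatives, has no causal version for $m\ge3$, however many squares are allowed.

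**MSC:** 70B15, 93C85, 26A16, 47A68

**Keywords:** Motion control problem; Kinematic singularity; Causality; Spectral factorization; Sums of squares

## 1. Introduction

Iterative optimization methods are often used to make a robot arm follow a moving target. A planar arm with link lengths $L_1,\dots,L_n>0$, $n\ge2$, and joint angles $r\in\mathbb T^n$ has its end-effector at

$$\eta(r)=\sum_{j=1}^n L_je^{i(r_1+\dots+r_j)}\in\mathbb C. \tag{1.1}$$

Given a desired path $v$, one solves at each sampling time $t$ the problem

$$\min_r\ \tfrac12|\eta(r)-v(t)|^2. \tag{1.2}$$

Sulaiman et al. [1] solved (1.2) for two links with a hybrid conjugate gradient method. They noticed an abrupt shift of the manipulator and asked for a new model that guarantees smooth and consistent movement. We make this question precise as follows.

Write $\|g\|_N=\max_{0\le j\le N}\|g^{(j)}\|_{L^\infty}$. For $N\ge1$, finiteness of this norm includes that $g^{(N-1)}$ is Lipschitz. A *task* is a path $v:\mathbb R\to\eta(\mathbb T^n)$. A rule that maps input functions to output functions is *causal* if inputs that agree on $(-\infty,t]$ give outputs that agree there. For $m\ge1$, let $N^*(m)$ be the least integer $N\ge1$ with this property: for every $M>0$ there are a causal rule $v\mapsto r$ and a constant $C$ such that

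$$\eta(r(t))=v(t)\ \text{ for all }t,\qquad \|r'\|_{m-1}\le C, \tag{1.3}$$

for every task with $\|v'\|_{N-1}\le M$. If there is no such $N$, set $N^*(m)=\infty$. The cases $m=1,2,3$ correspond to bounded joint velocity, acceleration and jerk.

The main difficulty lies at the boundary of the workspace, where the Jacobian loses rank. A smooth kinematic map $\eta$ into $\mathbb R^p$ has a *definite fold* at a point if its rank there is $p-1$ and, for a left null vector $\lambda\neq0$, the Hessian of $\lambda^T\eta$ is definite on the kernel. The kernel has dimension $d=n-p+1$. By the Morse lemma with parameters [2], there are local coordinates in which

$$\eta(y,w)=(y,|w|^2),\qquad y\in\mathbb R^{p-1},\ w\in\mathbb R^d.$$

A fully stretched planar arm is an example, with $d=n-1$. A task then has the form $(y(t),f(t))$ with $f\ge0$, and following it means solving

$$|u(t)|^2=f(t),\qquad u(t)\in\mathbb R^d. \tag{1.4}$$

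Several approaches to singularities are known. Nakamura and Hanafusa [3] and Wampler [4] introduced damped least squares, which bounds joint velocities at the cost of a tracking error. Lloyd [5] kept the geometric path but changed its timing. Baker and Wampler [6] studied the topological limits of real-time and repeatable tracking. Recently, Borisevich [7] crossed isolated transversal singularities with bounded velocity and a bounded tracking lag. These methods do not give (1.3) for all reachable tasks.

Equation (1.4) has its own history. Glaeser [8] showed that the square root of a smooth nonnegative function need not be $C^2$. Fefferman and Phong [9] wrote nonnegative $C^{3,1}$ functions as finite sums of squares of $C^{1,1}$ functions. The closest result to ours is due to Bony [10]: every nonnegative $C^{2m}$ function on an interval is the sum of the squares of two $C^m$ functions. In these decompositions the whole of $f$ is known in advance.

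We show that without this knowledge the required number of derivatives is quadratic in $m$. Put

$$N_m=\Big\lfloor \frac{(m+1)^2}{2}\Big\rfloor=2\max_{k\in\mathbb Z}k(m+1-k).$$

We prove that

$$
\begin{cases}
N^*(1)=2\ \text{ and }\ N^*(m)=\infty\ \text{ for } m\ge2, & d=1,\\[2pt]
N^*(m)=N_m, & d=2,\\[2pt]
\tfrac12m(m+1)+1\le N^*(m)\le N_m, & d\ge3.
\end{cases} \tag{1.5}
$$

This holds locally at every definite fold. It also holds on the entire workspace of a planar arm, with $d=n-1$, unless one link is exactly as long as the others together. For planar tasks that stay a fixed distance from the base, the movement is also consistent: a periodic task gives a joint motion with the same period.

Section 2 gives the algorithm and proves the upper bound. Section 3 proves the lower bounds and applies both results to motion control. Section 4 concludes.

## 2. Description of the Algorithm

Fix $m\ge1$, and put $N=N_m$ and $\nu=N/2$. Then $\nu$ is an integer and

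$$\nu\ge k(m+1-k)\quad\text{for every integer }k. \tag{2.1}$$

In particular, $\nu\ge m$ and $N>m$. We solve (1.4) in $\mathbb R^2=\mathbb C$ under the following condition.

**Assumption 2.1.** The function $f:\mathbb R\to[0,\infty)$ satisfies $\|f\|_N<K$ for a known constant $K\ge1$.

We predict $f(t+s)$, for $s\ge0$, by polynomial extrapolation:

$$\hat f(t,s)=\sum_{q=0}^{N-1}(-1)^q\binom N{q+1}f(t-qs). \tag{2.2}$$

When $f(t)>0$, we define the phase

$$\phi(t)=\frac1{2\pi}\int_0^1\log\frac{f(t-s)+2Ks^N}{\hat f(t,s)+2Ks^N}\,\frac{ds}{s}. \tag{2.3}$$

> **Algorithm 1: Causal Spectral Factorization**
>
> **Input:** $m$, $K$, and the values of $f$ on $[t-N+1,t]$.
>
> **Step 1:** If $f(t)=0$, return $u(t)=0$.
>
> **Step 2:** Otherwise, compute $\phi(t)$ from (2.2) and (2.3).
>
> **Step 3:** Return $u(t)=\sqrt{f(t)}\,e^{i\phi(t)}$.

**Remark 2.2.** Formula (2.3) is modelled on the classical outer spectral factor, whose phase is the Hilbert transform of $\frac12\log f$. See [11] for spectral factorization and [12] for the loss of smoothness of outer functions. Here the future of $f$ is replaced by a prediction, and the term $2Ks^N$ absorbs the prediction error.

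Near a definite fold with $d\ge2$, the algorithm replaces (1.2) by the model

$$\min_r\ \tfrac12|\eta(r)-v(t)|^2+\tfrac12|w(r)-u(t)|^2,$$

where $u$ is padded with zeros. The residual vanishes at exactly one point of the chart, and its Jacobian is injective even where $w=0$. This minimizer is therefore nondegenerate, also at the singularity.

In this section, $C$ denotes constants that depend only on $m$ and $K$, unless stated otherwise. On the strip $|x-t|\le1$, write $s=x-t$ and define

$$W(t,x)=\begin{cases}f(x)+2Ks^N,& s\le0,\\ \hat f(t,s)+2Ks^N,& s\ge0,\end{cases}\qquad R(t,x)=W(t,x)-f(x).$$

Then

$$\phi(t)=-\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-1}^1\log W(t,t+s)\,\frac{ds}s. \tag{2.4}$$

**Lemma 2.3.** *Under Assumption 2.1, $R$ is $C^{N-1}$, its derivatives of order $N-1$ are Lipschitz with constant $C$, and*

$$Ks^N\le R\le3Ks^N,\qquad |\partial_t^a\partial_x^bR|\le C|s|^{N-a-b}\quad(a+b<N). \tag{2.5}$$

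*Moreover, $\phi$ is $C^m$ on $\{f>0\}$. On $\{f\ge\delta\}$, where $\delta>0$, the phase and its first $m$ derivatives are bounded in terms of $m$, $K$ and $\delta$.*

*Proof.* For $s\ge0$ we have $R=2Ks^N-E$, where

$$E=\sum_{q=0}^N(-1)^q\binom Nq f(x-qs).$$

This is an $N$th difference, so $|E|\le Ks^N$. Since $x-qs=qt+(1-q)x$,

$$\partial_t^a\partial_x^bE=\sum_{q=0}^N(-1)^q\binom Nq q^a(1-q)^bf^{(a+b)}(x-qs).$$

Expand $f^{(a+b)}$ about $x$ to degree $N-1-a-b$. The alternating sum annihilates polynomials in $q$ of degree below $N$, and the remainder is at most $Cs^{N-a-b}$. This proves (2.5). It also shows that the derivatives match across $s=0$. They are Lipschitz on each half of the strip, and hence on the whole strip.

If $f(t)\ge\delta$, then $W(t,t+s)\ge f(t+s)+Ks^N$ has a positive lower bound depending only on $m$, $K$ and $\delta$. Thus $\partial_t^j[\log W(t,t+s)]$ is Lipschitz in $s$ for $j\le m$. The integrand of (2.3) and its first $m$ derivatives in $t$ are therefore bounded, and we may differentiate under the integral. ∎

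The next lemma is where the value of $N_m$ enters.

**Lemma 2.4.** *Let $H(x)=\prod_{i=1}^\nu(x-z_i)$ have no real roots. Suppose that $|z_i|\le K_1$ and that $\omega(x):=x^{2\nu}/|H(x)|^2\le K_1$ on $[-1,1]$. Put*

$$J_j=\int_{-1}^1\omega(x)|x|^{-j-1}dx.$$

*If $a,p\ge0$ and $j_1,\dots,j_p\ge1$ are integers with $a+j_1+\dots+j_p\le m$, then*

$$|H^{(a)}(0)|\,J_{j_1}\cdots J_{j_p}\le C(m,K_1).$$

*Proof.* Constants in this proof depend on $m$ and $K_1$. The case $p=0$ is clear, so let $p\ge1$. Then $a<m$. For $h\in\{1,\frac12,\frac14,\dots\}$ put

$$\bar\omega(h)=\frac1h\int_{h/2\le|x|\le h}\omega(x)\,dx\le K_1.$$

Then $J_j\le C\sum_h\bar\omega(h)h^{-j}$. Expand the product of these sums. In each term, keep the factor $\bar\omega$ at the smallest scale and bound the others by $K_1$. Summing the geometric series over the larger scales gives

$$|H^{(a)}(0)|\,J_{j_1}\cdots J_{j_p}\le C\sum_hT(h),\qquad T(h)=|H^{(a)}(0)|\,\bar\omega(h)\,h^{a-m}.$$

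Let $A=\prod_i(h+|z_i|)$ and $\theta=h^\nu/A$. Cauchy's inequality gives $|H^{(a)}(0)|\le a!Ah^{-a}$, so

$$T(h)\le CA\,\bar\omega(h)\,h^{-m}. \tag{2.6}$$

Call $z_i$ *near* if $h/4\le|z_i|\le2h$, and let $k$ be the number of near roots. For $h/2\le|x|\le h$, every other root satisfies $|x-z_i|\ge(h+|z_i|)/5$. Hence

$$\omega(x)\le C\theta^2\prod_{z_i\text{ near}}\frac{h^2}{|x-z_i|^2}. \tag{2.7}$$

Suppose first that $k\ge1$. By (2.7) and $\omega\le K_1$,

$$\omega(x)\le C\sum_{z_i\text{ near}}\min\Big\{1,\frac{\theta^2h^{2k}}{|x-\operatorname{Re}z_i|^{2k}}\Big\}.$$

Integration gives $\bar\omega(h)\le C\theta^{1/k}$. Also $A\le Ch^k$. By (2.6) and (2.1),

$$T(h)\le CA^{1-1/k}h^{\nu/k-m}\le Ch^{k-1+\nu/k-m}\le C.$$

Each root is near for at most four scales, so these terms have a bounded sum.

Now suppose that $k=0$, and put $\varrho=\max_i|z_i|$. Then $\bar\omega(h)\le C\theta^2$, and (2.6) gives

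$$T(h)\le C\theta h^{\nu-m}\le Ch/\varrho.$$

These terms have a bounded sum over $h\le\varrho$. For the remaining scales we use $|H^{(a)}(0)|\le C\varrho^{\nu-a}$ and $a<m$:

$$\sum_{h>\varrho}T(h)\le C\varrho^{\nu-a}\sum_{h>\varrho}h^{a-m}\le C\varrho^{\nu-m}\le C.\qquad∎$$

**Theorem 2.5.** *Under Assumption 2.1, the output of Algorithm 1 satisfies*

$$|u|^2=f,\qquad \|u\|_m\le C(m,K).$$

*The algorithm is causal and commutes with time shifts.*

*Proof.* Only the norm bound needs proof. First assume that $f>0$ everywhere. Then $u\in C^m$ by Lemma 2.3. By a time shift, it suffices to bound the derivatives at $t=0$.

Let $P$ be the Taylor polynomial of $f$ at $0$ of degree $N-1$, plus $2Kx^N$. Then

$$f(x)+Kx^N\le P(x)\le f(x)+3Kx^N\qquad(x\in\mathbb R). \tag{2.8}$$

Thus $P=2K|H|^2$ on $\mathbb R$, where $H$ is monic of degree $\nu$ with all roots in the open lower half-plane. The roots are bounded because the coefficients of $P/2K$ are bounded. Also $\omega=2Kx^N/P\le2$. Hence Lemma 2.4 applies to $H$.

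Put $G(t,x)=\log\big(W(t,x)/P(x)\big)$. We claim that

$$|\partial_t^aG(0,x)|\le C\omega(x)|x|^{-a}\qquad(0\le a\le m,\ 0<|x|\le1). \tag{2.9}$$

By (2.5), $W(0,x)$ lies between the same two bounds as $P(x)$ in (2.8). This gives the case $a=0$ and shows that $W(0,x)\ge P(x)/3$. For $a\ge1$, $\partial_t^aG$ is a linear combination of products of factors $\partial_t^{a_i}R/W$, with $a_i\ge1$ and $\sum a_i=a$. At $t=0$ each factor is bounded by $C\omega|x|^{-a_i}$. Since $\omega\le2$, (2.9) follows.

For $\operatorname{Im}z<0$ we use the classical identity

$$\frac1{2\pi}\int_0^\infty\log\frac{|t-s-z|^2}{|t+s-z|^2}\,\frac{ds}s=\arg(t-z)-\frac\pi2.$$

Both sides vanish at $t=\operatorname{Re}z$, and a residue computation shows that both have derivative $\operatorname{Im}\frac1{t-z}$. Summing over the roots of $H$ and using (2.4), we obtain

$$\phi=\arg H-\frac{\nu\pi}2-\phi_1-\phi_2,$$

where

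$$\phi_1(t)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-1}^1G(t,t+s)\frac{ds}s,\qquad \phi_2(t)=\frac1{2\pi}\int_1^\infty\log\frac{P(t-s)}{P(t+s)}\frac{ds}s.$$

Consequently,

$$u=\sqrt{2K}\,(-i)^\nu He^{\Psi},\qquad \Psi=\tfrac12\log(f/P)-i\phi_1-i\phi_2. \tag{2.10}$$

Let $1\le j\le m$. We estimate the three terms of $\Psi^{(j)}(0)$.

The first term vanishes, since $f-P=O(t^N)$ and $j<N$. For $|x|\ge\frac12$, the bound $P\ge Kx^N$ gives $|(\log P)^{(j)}(x)|\le C|x|^{-j}$. Hence $|\phi_2^{(j)}(0)|\le C$. Finally, differentiating under the integral as in Lemma 2.3 gives

$$\phi_1^{(j)}(0)=\frac1{2\pi}\sum_{a+b=j}\binom ja\,\mathrm{p.v.}\!\int_{-1}^1\partial_t^a\partial_x^bG(0,x)\,\frac{dx}x.$$

Integrate by parts $b$ times on each side of $0$. The boundary terms at $\pm1$ are bounded, because $W$ and $P$ are at least $K$ there.

Near $0$ we have $W-P=(f-P)+R$ and $P(0)>0$. So (2.5) gives

$$\partial_t^a\partial_x^cG(0,x)=O(|x|^{N-a-c})\qquad(a+c\le m).$$

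The implied constant may depend on $f(0)$. We use this only to see that the boundary terms at $0$ are $O(|x|^{N-j})$ and vanish in the limit. By (2.9),

$$|\phi_1^{(j)}(0)|\le C+C\sum_{a+b=j}\int_{-1}^1\frac{|\partial_t^aG(0,x)|}{|x|^{b+1}}\,dx\le C(1+J_j).$$

Therefore $|\Psi^{(j)}(0)|\le C(1+J_j)$, and $|e^{\Psi(0)}|=1$. By (2.10) and the product rule, each derivative of $u$ at $0$ of order at most $m$ is bounded by a finite sum of terms

$$C|H^{(a)}(0)|J_{j_1}\cdots J_{j_p},\qquad a+j_1+\dots+j_p\le m.$$

Lemma 2.4 bounds all of them.

For general $f\ge0$, apply this to $f+\epsilon$ with small $\epsilon>0$. The outputs converge pointwise to $u$. Where $f>0$ this follows from dominated convergence, and where $f=0$ their modulus is $\sqrt\epsilon$. The uniform bound passes to the limit by the Arzelà–Ascoli theorem. ∎

## 3. Optimality of the Algorithm

We now compare Algorithm 1 with all causal rules. No continuity, computability or memory restriction is placed on these rules. The idea is that a smooth output commits to some of its Taylor coefficients before it has seen a small change in $f$ that rules them out.

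For a vector polynomial $V(y)=\xi y^k+\zeta y^{k-1}+\cdots$ with $|\xi|=1$, define

$$b(V)=\big|\zeta-\operatorname{Re}\langle\zeta,\xi\rangle\,\xi\big|.$$

This number depends only on the two leading coefficients. The following lemma is a form of the classical splitting into Blaschke–Potapov factors [13].

**Lemma 3.1.** *Let $V$ have coefficients in $\mathbb C^d$ and satisfy*

$$|V(y)|^2=\prod_{j=1}^k\big((y-a_j)^2+b_j^2\big)\qquad(y\in\mathbb R),$$

*with $a_j\in\mathbb R$ and $b_j\ge0$. Then $b(V)=|\sum_jb_jS_j\xi|$ for some Hermitian unitary matrices $S_j$. In particular,*

$$b_1-\sum_{j\ge2}b_j\le b(V)\le\sum_jb_j.$$

*If $V$ is a complex scalar polynomial, then $b(V)=|\sum_j\pm b_j|$ for some choice of signs.*

*Proof.* Let $z=a_1+ib_1$. If $b_1=0$, then $V(z)=0$, and we divide by $y-z$ and take $S_1=I$. Otherwise, continuing the polynomial identity to $y=z$ gives $\langle V(z),V(\bar z)\rangle=0$. Let $\Pi$ be the orthogonal projection onto $\mathbb CV(z)$. Then

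$$\tilde V=\frac{\Pi V}{y-\bar z}+\frac{(I-\Pi)V}{y-z}$$

is a polynomial, and $|\tilde V|^2=|V|^2/|y-z|^2$ on $\mathbb R$. Moreover,

$$V=\big((y-a_1)I+ib_1S_1\big)\tilde V,\qquad S_1=2\Pi-I.$$

By induction, $\zeta=-\sum_ja_j\xi+i\sum_jb_jS_j\xi$. The numbers $\langle S_j\xi,\xi\rangle$ are real, so $\operatorname{Re}\langle\zeta,\xi\rangle=-\sum_ja_j$. The claims follow. ∎

Call two monic nonnegative polynomials $p_0,p_1$ of degree $2k$ *incompatible in $\mathbb R^d$* if there are no $\mathbb R^d$-valued polynomials $V_0,V_1$ with $|V_i|^2=p_i$ and the same two leading coefficients.

**Lemma 3.2.** *An incompatible pair of degree $2k$ with $\deg(p_1-p_0)\le e$ exists in each of these cases:*

1. *$k=1$, $e=0$, and $d$ is arbitrary;*
2. *$k\ge2$, $e=0$, and $d=2$;*
3. *$k\ge2$, $e=1$, and $d$ is arbitrary.*

*Proof.* In each case we use Lemma 3.1 to show that $b(V_0)\ne b(V_1)$.

(1) Take $p_0=y^2$ and $p_1=y^2+1$. Then $b(V_0)=0$ and $b(V_1)=1$.

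(2) Identify $\mathbb R^2$ with $\mathbb C$. Take $p_0=y^{2k}+y^{2k-2}$ and $p_1=p_0+Q^{2k}$. Then $b(V_0)=1$. As $Q\to\infty$, the roots of $p_1$ are $Q\beta+O(1/Q)$, where $\beta^{2k}=-1$. Each signed sum of their imaginary parts therefore tends in modulus to $0$ or to $\infty$. For large $Q$, none has modulus $1$.

(3) Put $A=y^2-2y+\frac12$. This polynomial has real roots, and

$$A^2+\tfrac{15}4-2y=(y^2+1)(y-2)^2.$$

Fix $c$ slightly larger than $\frac{15}4$. The roots of $A^2+c-2y$ then have imaginary parts $\pm b_1$ and $\pm b_2$, with $b_1>b_2>0$. Define

$$B=\prod_{j=1}^{k-2}\Big(1+\frac y{jQ}\Big),\qquad p_0=A^2B^2,\qquad p_1=A^2B^2+c-2y.$$

As $Q\to\infty$, four roots of $p_1$ tend to those of $A^2+c-2y$. To locate the others, note that

$$Q^{-4}p_1(Qx)\to x^4\prod_{j=1}^{k-2}(1+x/j)^2.$$

So for each $j$ there are two roots with $y/Q\to-j$. At these roots,

$$|B|^2=|c-2y|/|A|^2=O(Q^{-3}).$$

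Hence $|y+jQ|=O(Q^{-1/2})$, and their imaginary parts tend to $0$. They are not real, because $p_1>0$ on the negative axis.

For large $Q$, it follows that $p_1$ is positive on $\mathbb R$. Also, among its roots in the upper half-plane, one imaginary part exceeds the sum of the others. Divide $p_0$ and $p_1$ by their common leading coefficient. Then $b(V_1)>0$, while $b(V_0)=0$ because $p_0$ has only real roots. ∎

**Theorem 3.3.** *Let $m,N,d\ge1$ be integers satisfying one of the following conditions:*

1. *$N\le m(m+1)/2$;*
2. *$d=2$ and $N<N_m$;*
3. *$d=1$ and $m\ge2$.*

*Fix $c>0$, and let $\mathcal F$ be the set of nonnegative $f\in C^N(\mathbb R)$ supported in $[0,1]$ with $\|f\|_N\le c$. For every causal rule that assigns to each $f\in\mathcal F$ a solution $u_f$ of (1.4), there is an $f\in\mathcal F$ with $u_f\notin C^{m-1,1}([0,1])$.*

*Proof.* Choose disjoint closed intervals $I_1,I_2,\dots\subset(0,1)$ of positive length, ordered from left to right. We construct smooth functions $g_j\ge0$, supported in $I_j$, such that

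$$\|g_j\|_N\le c2^{-j},\qquad \big\|u_{g_1+\dots+g_j}|_{I_j}\big\|_m>j. \tag{3.1}$$

Then $f=\sum_jg_j$ belongs to $\mathcal F$. By causality, $u_f=u_{g_1+\dots+g_j}$ on $I_j$, which proves the theorem.

Suppose that $g_1,\dots,g_{j-1}$ have been chosen and that no $g_j$ satisfies (3.1). Then every admissible choice of $g_j$ gives an output with norm at most $j$ on $I_j$. Move the time origin so that $I_j=[-\tau,\tau]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$.

If $m=1$, then $N=1$. Take $g_j=\lambda h\chi(t/h)$, with $\lambda>0$ small and fixed. The modulus of the output rises from $0$ to $\sqrt{\lambda h}$ in time $h$. This contradicts the Lipschitz bound as $h\to0$.

Let $m\ge2$, and first assume condition (1) or (2). Choose $k$ and $e$ as follows:

- If $m=2$, take $k=1$ and $e=0$.
- If $m\ge3$, take $k=\lceil(m+1)/2\rceil$, with $e=1$ under (1) and $e=0$ under (2).

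For $m\ge3$ we have $(2k-1)(m+1-k)=m(m+1)/2$ and $2k(m+1-k)=N_m$. Thus in all cases

$$k\le m-1,\qquad N<e+(2k-e)(m+1-k).$$

We can therefore choose $\gamma$ with

$$1<\gamma<m+1-k,\qquad e+(2k-e)\gamma\ge N.$$

Take $p_0,p_1$ from Lemma 3.2. For $0<h<\tau/2$, set $\epsilon=h^\gamma$ and $q_i(t)=\epsilon^{2k}p_i(t/\epsilon)$. Consider the two candidates

$$g^{0}=\lambda^2\chi(t/\tau)q_0,\qquad g^{1}=g^{0}+\lambda^2\chi(t/h)(q_1-q_0).$$

Both are nonnegative. The coefficients of $q_0$ stay bounded as $h\to0$, and

$$\|\chi(\cdot/h)(q_1-q_0)\|_N\le C\epsilon^{2k-e}h^{e-N}\le C.$$

Here and below, $C$ is independent of $h$. So both candidates are admissible for a small $\lambda>0$ independent of $h$.

Let $u_0,u_1$ be the corresponding outputs. They agree on $[-\tau,-h]$ by causality. Since their $m$th derivatives are bounded by $j$, Taylor's formula gives

$$|(u_1-u_0)^{(k-1)}|\le Ch^{m+1-k}\quad\text{on }[-h,h].$$

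Put $U_i(y)=\lambda^{-1}\epsilon^{-k}u_i(\epsilon y)$. Recall that $k+1\le m$. On the expanding intervals $|y|\le h/(2\epsilon)$ we have

$$|U_i|^2=p_i,\qquad |U_i^{(k+1)}|\le C\epsilon\ \text{ a.e.},\qquad |(U_1-U_0)^{(k-1)}|\le Ch^{m+1-k-\gamma}.$$

Let $h\to0$. By the first two relations, a subsequence of each $U_i$ converges in $C^k_{\rm loc}$ to a polynomial $V_i$ of degree $k$ with $|V_i|^2=p_i$. We take the same subsequence for both. The third relation gives $(V_1-V_0)^{(k-1)}\equiv0$. So $V_0$ and $V_1$ have the same two leading coefficients, which contradicts incompatibility.

Under condition (3), repeat the argument with $k=1$, $p_0=p_1=y^2+1$ and $\gamma=3/2$. The candidates are then admissible for every $N$. The limit would be a real polynomial with square $y^2+1$, which is impossible. ∎

Table 1 compares these bounds with Bony's theorem. For $m\ge3$ we have $2m\le m(m+1)/2$, so no causal rule can produce his $C^m$ decomposition of every nonnegative $C^{2m}$ function.

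TABLE 1. Derivatives of $f$ used to obtain $m$ derivatives of $u$ in (1.4)

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $f$ known in advance, $d\ge2$: sufficient [10] | 2 | 4 | 6 | 8 | 10 | 12 |
| Causal, any $d$: necessary | 2 | 4 | 7 | 11 | 16 | 22 |
| Causal, $d=2$: necessary and sufficient | 2 | 4 | 8 | 12 | 18 | 24 |

### 3.1. Application in Motion Control

We begin with a local statement for an arbitrary manipulator.

**Corollary 3.4.** *Suppose that a smooth kinematic map has a definite fold with kernel dimension $d$. Restrict the configurations to a small coordinate box $|y|\le\delta$, $|w|\le\delta$, and the tasks to its image. Then (1.5) holds.*

*Proof.* Smooth coordinate changes on compact sets preserve uniform derivative bounds. For $d\ge2$, take $w=(u,0)$ with $u$ from Theorem 2.5. For $d=m=1$, take $w=\sqrt f=|u|$, which is Lipschitz by the same theorem. The lower bounds follow by applying Theorem 3.3 to the tasks $(0,f)$. ∎

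We now treat the whole workspace of the arm (1.1), without joint limits or obstacles. Put

$$L=\sum_jL_j,\qquad L_{\max}=\max_jL_j,\qquad \ell=\max\{0,2L_{\max}-L\}.$$

The workspace is $\{z:\ell\le|z|\le L\}$.

**Theorem 3.5.** *Let $n\ge2$ and $d=n-1$.*

1. *If $2L_{\max}\ne L$, then (1.5) holds on the entire workspace.*
2. *For any link lengths and any fixed $a\in(0,L)$, (1.5) holds for the tasks with $|v|\ge a$. The upper bound is then achieved by a rule that commutes with time shifts and uses only the last $N_m-1$ units of time. In particular, periodic tasks give joint motions with the same period.*
3. *If $2L_{\max}=L$, there is a $C^\infty$ task through the base that no continuous joint motion can follow, even if the task is known in advance.*

*Proof.* Write $\eta(r)=e^{ir_1}Z(\rho)$, where $\rho=(r_2,\dots,r_n)$ is the shape of the arm. Put $D=|Z|^2$.

*Step 1: critical shapes.* This computation is classical (see [14]). At a critical point of $D$ with $D>0$, every link is parallel to $\eta$. Let $\sigma_j=\pm1$ be the directions of the links, so that $S=\sum_j\sigma_jL_j=|\eta|>0$. Perturb the absolute link angles by $\xi_j$. After a common rotation we may assume that $\sum_j\sigma_jL_j\xi_j=0$. Then

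$$D=S^2-S\sum_j\sigma_jL_j\xi_j^2+O(|\xi|^3).$$

The quadratic form $\sum_j\sigma_jL_j\xi_j^2$ is positive on $(1,\dots,1)$, and our hyperplane is the orthogonal complement of that vector for this form. So the restricted form is nondegenerate and has one negative square for each $\sigma_j=-1$.

Thus there are finitely many critical points with $D>0$, all nondegenerate, and the only local maximum among them is the stretched shape. Near it, choose a Morse chart with $D=L^2-|w_+|^2$.

When $2L_{\max}\ne L$, we also choose a *bottom chart*.

- If $\ell>0$, the minimum of $D$ is attained at a single shape. Take a Morse chart there, with $D=\ell^2+|w_-|^2$.
- If $2L_{\max}<L$, the links can form a closed noncollinear polygon. At that shape, links $2,\dots,n$ span the plane, so $dZ$ is onto. Take coordinates of the form $(Z,\tilde\rho)$.

*Step 2: a family of shapes.* Choose a metric that is Euclidean on small disjoint balls in these charts. Every ascending gradient trajectory of $D$ that starts in $\{D>0\}$ converges to a critical point. Those that miss the maximum lie in finitely many stable manifolds of positive codimension. Hence some trajectory runs from the bottom chart to the maximum.

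Parametrizing it by $D$ gives a smooth curve $\Gamma$ with

$$D(\Gamma(y))=y,\qquad \ell^2<y<L^2.$$

Near its ends this curve is a ray in the chosen charts. Rotate $w_\pm$ so that the ray is the positive first axis. If $2L_{\max}=L$, start the trajectory instead from a generic point with $0<D<a^2$. This gives as much of $\Gamma$ as part (2) needs.

*Step 3: the rule away from the base.* Let $n\ge3$ and $N=N_m$. Put $f_+=L^2-|v|^2$ and, if $\ell>0$, put $f_-=|v|^2-\ell^2$. These functions satisfy Assumption 2.1, with $K$ depending only on $M$, $m$ and the arm. Let $\phi_\pm$ be their phases (2.3).

Fix a small $\delta>0$ and a smooth function $\kappa$ that equals $1$ on $[0,\delta]$ and $0$ on $[2\delta,\infty)$. Identify the first two chart coordinates with $\mathbb C$, and set

$$
\rho=\begin{cases}w_\pm^{-1}\big(\sqrt{f_\pm}\,e^{i\kappa(f_\pm)\phi_\pm}\big),& f_\pm<3\delta,\\ \Gamma(|v|^2),&\text{otherwise},\end{cases}
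\qquad e^{ir_1}=\frac v{Z(\rho)}. \tag{3.2}
$$

Where $f_\pm=0$, the argument of $w_\pm^{-1}$ is $0$. The two formulas agree for $2\delta\le f_\pm<3\delta$, and $|Z(\rho)|=|v|$ throughout. Hence $\eta(r)=v$.

Theorem 2.5 bounds the derivatives where $f_\pm<\delta$. Lemma 2.3 bounds them where $\delta/2<f_\pm<3\delta$. Elsewhere on $\{|v|\ge a\}$ we use only a compact part of $\Gamma$. For $n=2$ and $m=1$, use (3.2) with $\phi_\pm=0$. This proves the upper bound in part (2), and in part (1) when $\ell>0$.

*Step 4: the rule near the base.* Let $2L_{\max}<L$, and fix a small $a>0$. In the bottom chart, $\Gamma(x^2)=(xe^{i\alpha},\tilde\rho_0)$ for small $x>0$. Define $\Sigma(z)=(ze^{i\alpha},\tilde\rho_0)$ for complex $|z|<4a$.

Suppose that we have a causal angle $\psi(t)$, with uniformly bounded derivatives of orders $1,\dots,m$, that equals $\arg v(t)$ modulo $2\pi$ whenever $|v(t)|\ge2a$. For $|v|<3a$ set

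$$\rho=\Sigma(e^{-i\psi}v),\qquad r_1=\psi-\alpha.$$

This satisfies $\eta(r)=v$ with the required bounds, and it agrees with (3.2) for $2a\le|v|<3a$.

To construct $\psi$, let $t_j=j\Delta$ with $\Delta=a/(4M)$. Define $\psi_j$ on $[t_j,t_{j+2}]$ as follows. If $|v(t_j)|\ge a$, let it be the continuous argument of $v$ with $\psi_j(t_j)\in(-\pi,\pi]$. In that case $|v|\ge a/2$ on the whole interval. Otherwise, let $\psi_j=0$. On $[t_j,t_{j+1}]$ put

$$\psi=\psi_{j-1}+\vartheta\Big(\frac{t-t_j}\Delta\Big)\big(\psi_j-\psi_{j-1}+2\pi n_j\big).$$

Here $\vartheta$ is a fixed smooth function that is $0$ near $0$ and $1$ near $1$. The integer $n_j$ places the last bracket in $(-\pi,\pi]$ at time $t_j$.

The pieces match modulo $2\pi$, are causal, and have uniformly bounded derivatives. If $|v|\ge2a$ somewhere on $[t_j,t_{j+1}]$, then both $\psi_{j-1}$ and $\psi_j$ are arguments of $v$, and the bracket is zero. This completes the upper bound in part (1).

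*Step 5: lower bounds.* Consider the tasks $v=\sqrt{L^2-f}$ with $f\in\mathcal F$ and $c$ small. Any joint motion that follows such a task has its shape in a fixed compact part of the chart $w_+$, and $u=w_+(\rho)$ solves (1.4) in $\mathbb R^{n-1}$. Theorem 3.3 now gives the lower bounds in parts (1) and (2).

For part (3), let $\theta(t)$ be the absolute angle of a longest link. Since $2L_{\max}=L$, every configuration satisfies $\operatorname{Re}(e^{-i\theta}\eta)\ge0$. Take $v(t)=c\exp(-1/t^2+i/t)$ with $v(0)=0$ and $0<c\le L$. There are times $t\to0$ at which $\arg v(t)=\theta(0)+\pi$. If $\theta$ were continuous at $0$, the inequality would fail at these times. ∎

## 4. Conclusion

This paper gives a model of smooth and consistent motion of the kind requested in [1]. The two-link arm used there cannot follow all smooth reachable paths with a uniform bound on acceleration, whichever optimization method is used. One more link removes the obstruction at every finite order, provided that the arm stays away from its base or has no link exactly as long as the others together. For such a three-link arm, real-time tracking needs exactly $\lfloor(m+1)^2/2\rfloor$ derivatives of the path: four for bounded acceleration and eight for bounded jerk.

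Further links do not change the leading term $m^2/2$. For $n\ge4$ and $m\ge3$ we have not determined the exact threshold, and our two bounds differ by $\lfloor(m-1)/2\rfloor$. The results concern exact kinematics in continuous time. They do not cover joint limits, measurement noise or the quadrature error in (2.3).
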